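\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Solving $\alpha$-GAN via Bernoulli's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the min-max theorem for $\alpha$-GAN of Kurri, Sypherd, and Sankar (2021), for all $\alpha\in(0,\infty]$ and arbitrary distributions. Adding two instances of Bernoulli's inequality yields one pointwise bound. Its equality case is the optimal discriminator, its right side integrates to the optimal value, and its slack at the constant discriminator $1/2$ integrates to the Arimoto divergence. No property of $f$-divergences is assumed. The same slack shows, in a few more lines, that Arimoto divergences of all orders are equivalent in convergence.
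\end{abstract}

\section{Introduction}
In \cite{KSS21}, Kurri \emph{et al.} proposed $\alpha$-GAN, a generative adversarial network (GAN) in which the log-loss of Goodfellow \emph{et al.}~\cite{Goodfellow14} is replaced by the tunable $\alpha$-loss~\cite{Sypherd19}. Their main result~\cite[Theorem~1]{KSS21} solves the resulting game for a discriminator of unlimited capacity. The best discriminator is a tilted posterior. Against it, the generator minimizes the \emph{Arimoto divergence}~\cite{Osterreicher96,OV03,LV06}, a symmetric $f$-divergence that vanishes only when the real and generated distributions agree.

The proof in \cite[Appendix~A]{KSS21}, which Welfert \emph{et al.}~\cite{Welfert23} retain in their later treatment, handles the two players separately. For the discriminator, it checks concavity for $\alpha<1$ and for $\alpha>1$, solves a first-order condition, and substitutes the solution into the objective. For the generator, it takes as known that the generating function $f_\alpha$ is convex and that its divergence is positive for distinct distributions. The standard justification is a second-derivative computation~\cite[Lemma~1]{Osterreicher96} followed by Jensen's inequality with its equality case. A second derivation~\cite[Theorem~3]{KSS21}, based on a minimum-risk formula from \cite{Sypherd19}, gives convexity but does not address strictness.

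In this work, one inequality serves both players. Our contributions are two proofs of known theorems:
\begin{itemize}
\item We prove the min-max theorem (Theorem~\ref{thm:main}) from Bernoulli's inequality alone. A single display covers $\alpha<1$, $\alpha=1$, and $\alpha>1$, and gives the maximizer and the maximum together. The first-order condition, the second derivative of $f_\alpha$, and Jensen's inequality all drop out.
\item We deduce the equivalence in convergence of all Arimoto divergences (Theorem~\ref{thm:conv}). The proofs in \cite[Theorem~5]{KSS21} and \cite{KWSS22} rest on two-sided total variation bounds of \"Osterreicher and Vajda~\cite{OV03}, which we do not need.
\end{itemize}
Section~\ref{sec:prelim} recalls $\alpha$-loss and $\alpha$-GAN. Section~\ref{sec:main} states the min-max theorem and relates our argument to earlier work. Section~\ref{sec:conv} treats convergence, and the appendices contain the complete proofs.

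\section{$\alpha$-loss and $\alpha$-GAN}\label{sec:prelim}
We begin by writing $\alpha$-loss as an integral, which makes the one inequality we need evident.

\begin{definition}[$\alpha$-loss~\cite{Sypherd19,KSS21}]
For $\alpha\in(0,\infty]$ and $z\geq0$, let
\begin{equation}\label{eq:phi}
\phi(z)=\int_1^z s^{-1/\alpha}\,ds\ \in[-\infty,\infty).
\end{equation}
The $\alpha$-loss of a prediction $t\in[0,1]$ is $-\phi(t)$ if the label is $1$, and $-\phi(1-t)$ if the label is $0$.
\end{definition}
With $\beta=\frac{\alpha}{\alpha-1}$, we have $\phi(z)=\beta(z^{1/\beta}-1)$ for $\alpha\notin\{1,\infty\}$. For $\alpha=1$ and $\alpha=\infty$ we get $\log z$ and $z-1$, respectively. When $\alpha<\infty$, the integrand in \eqref{eq:phi} exceeds $1$ for $s<1$ and is less than $1$ for $s>1$. Hence
\begin{equation}\label{eq:bern}
\phi(z)\leq z-1,\quad\text{with equality iff } z=1.
\end{equation}
This is Bernoulli's inequality.

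\subsection{Background on $\alpha$-GAN}
Let $P_r$ and $P_{G_\theta}$, $\theta\in\Theta$, be the real and generated distributions on $\mathcal{X}$. They have densities $p_r$ and $p_{G_\theta}$ with respect to some measure $dx$, for instance $P_r+P_{G_\theta}$. We discard the points where both densities vanish and set $0\cdot(-\infty)=0$. A discriminator is a measurable map $D_\omega:\mathcal{X}\to[0,1]$, $\omega\in\Omega$. The $\alpha$-GAN game of \cite{KSS21} is
\begin{equation}\label{eq:game}
\inf_{\theta\in\Theta}\sup_{\omega\in\Omega}V_\alpha(\theta,\omega),
\end{equation}
where
\begin{equation}\label{eq:value}
V_\alpha(\theta,\omega)=\int_{\mathcal X}\big(p_r\,\phi(D_\omega)+p_{G_\theta}\,\phi(1-D_\omega)\big)\,dx.
\end{equation}
The integrand is non-positive, so $V_\alpha\in[-\infty,0]$ is well defined.

For a convex $f$ with $f(1)=0$, the $f$-divergence between distributions with densities $p$ and $q$ is $D_f(P\|Q)=\int qf(p/q)\,dx$. As usual, the integrand means $p\lim_{u\to\infty}f(u)/u$ where $q=0$.

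\section{Min-Max Solution of $\alpha$-GAN}\label{sec:main}
For $a,b\geq0$, define
\begin{equation}\label{eq:M}
M_\alpha(a,b)=\beta\big((a^\alpha+b^\alpha)^{1/\alpha}-a-b\big),
\end{equation}
with the limiting cases
\begin{align*}
M_1(a,b)&=a\log\tfrac{a}{a+b}+b\log\tfrac{b}{a+b},\\
M_\infty(a,b)&=-\min\{a,b\},
\end{align*}
and $M_1(0,0)=0$. Each $M_\alpha$ is symmetric, continuous, and homogeneous of degree one. The constant and the generating function of \cite{KSS21} are $c_\alpha=M_\alpha(1,1)=2\phi(1/2)$ and $f_\alpha(u)=M_\alpha(u,1)-c_\alpha$. For $\alpha\notin\{1,\infty\}$, these read
\begin{align*}
c_\alpha&=\tfrac{\alpha}{\alpha-1}\big(2^{1/\alpha}-2\big),\\
f_\alpha(u)&=\tfrac{\alpha}{\alpha-1}\big((1+u^\alpha)^{1/\alpha}-(1+u)-2^{1/\alpha}+2\big).
\end{align*}

\begin{theorem}[{min-max solution~\cite[Theorem~1]{KSS21}}]\label{thm:main}
Let $\alpha\in(0,\infty]$.
\begin{enumerate}
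\item The function $f_\alpha$ is convex and $f_\alpha(1)=0$. For $\alpha\notin\{1,\infty\}$,
\begin{equation}\label{eq:arimoto}
D_{f_\alpha}(P\|Q)=\beta\Big(\int_{\mathcal X}(p^\alpha+q^\alpha)^{1/\alpha}dx-2^{1/\alpha}\Big).
\end{equation}
\item The divergence $D_{f_\alpha}(P\|Q)$ is symmetric and non-negative, and it is zero iff $P=Q$.
\item For each generator $G_\theta$, the maximum of \eqref{eq:value} over all discriminators equals $D_{f_\alpha}(P_r\|P_{G_\theta})+c_\alpha$ and is attained by
\begin{equation}\label{eq:opt}
D_{\omega^*}(x)=\frac{p_r(x)^\alpha}{p_r(x)^\alpha+p_{G_\theta}(x)^\alpha}.
\end{equation}
The maximizer is unique almost everywhere (a.e.), except on $\{p_r=p_{G_\theta}\}$ when $\alpha=\infty$.
\end{enumerate}
Thus, if the discriminator class contains \eqref{eq:opt} for every $\theta$, the game \eqref{eq:game} reduces to
\begin{equation*}
\inf_{\theta\in\Theta}D_{f_\alpha}(P_r\|P_{G_\theta})+c_\alpha,
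\end{equation*}
and the objective reaches its lower bound $c_\alpha$ iff $P_{G_\theta}=P_r$.
\end{theorem}
For $\alpha=\infty$, the ratio $a^\alpha/(a^\alpha+b^\alpha)$ is read as its limit, namely $1$, $\frac12$, or $0$ according as $a>b$, $a=b$, or $a<b$.

The proof, given in Appendix~\ref{app:main}, reads all three parts off the bound $a\phi(t)+b\phi(1-t)\leq M_\alpha(a,b)$. In particular, $D_{f_\alpha}$ is the integral of the slack at $t=1/2$,
\begin{equation}\label{eq:slack}
\Delta_\alpha(a,b)=M_\alpha(a,b)-(a+b)\phi(1/2).
\end{equation}
In words, the divergence is the advantage of the best discriminator over a fair coin. It vanishes exactly when the coin is optimal, and by \eqref{eq:opt} this happens exactly when the densities agree.

\begin{remark}
The ideas we combine have earlier sources. The pointwise optimum of $\alpha$-loss goes back to Arimoto~\cite{Arimoto71}; see also Liao \emph{et al.}~\cite[Lemma~1]{Liao19}. Versions of it are known as the R\'enyi--Gibbs inequality~\cite{Rioul19} and as properness of the pseudospherical score, which is proved by H\"older's inequality~\cite{KF13}. Our derivation is modeled on the textbook proof of Gibbs' inequality from $\log z\leq z-1$. Unlike the H\"older route, it needs no reversed inequality for $\alpha<1$.

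Measuring information by the advantage over a constant decision is due to DeGroot~\cite{DeGroot62}, and Liese and Vajda~\cite{LV06} interpret the Arimoto divergence as such a prior-to-posterior gain. For GANs, Farnia and Ozdaglar~\cite{FO20} use a constant discriminator to exhibit an equilibrium, and Dong and Yang~\cite{DY19} reduce uniqueness of the optimal generated distribution to a pointwise condition. Obtaining convexity from a maximum of affine functions follows Nguyen \emph{et al.}~\cite{NWJ09}, as does \cite[Theorem~3]{KSS21}.
\end{remark}

\begin{remark}
Substituting $\alpha=\frac12,1,\infty$ in \eqref{eq:slack} gives
\begin{align*}
\Delta_{1/2}(a,b)&=(\sqrt a-\sqrt b)^2,\\
\Delta_1(a,b)&=a\log\tfrac{2a}{a+b}+b\log\tfrac{2b}{a+b},\\
\Delta_\infty(a,b)&=\tfrac12|a-b|.
\end{align*}
The corresponding divergences are twice the squared Hellinger distance, twice the Jensen-Shannon divergence, and the total variation distance, in agreement with \cite[Theorem~2]{KSS21}.
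\end{remark}

\begin{remark}
Suppose that all discriminators are allowed and that $P_{G_{\theta_0}}=P_r$ for some $\theta_0$. The constant discriminator $1/2$ earns $c_\alpha$ against every generator, and no discriminator earns more against $\theta_0$. This pair is therefore a Nash equilibrium. Conversely, any equilibrium $(\theta,\omega)$ satisfies
\begin{equation*}
D_{f_\alpha}(P_r\|P_{G_\theta})+c_\alpha=V_\alpha(\theta,\omega)\leq V_\alpha(\theta_0,\omega)\leq c_\alpha.
\end{equation*}
Hence $P_{G_\theta}=P_r$ and, if $\alpha<\infty$, $D_\omega=1/2$ holds $P_r$-a.e.
\end{remark}

\section{Convergence Properties of Arimoto Divergences}\label{sec:conv}
Kurri \emph{et al.}~\cite[Theorem~5]{KSS21} also showed that convergence to a fixed target in $D_{f_\alpha}$ does not depend on $\alpha$. Welfert \emph{et al.}~\cite{Welfert23} later studied this question for symmetric $f$-divergences, and the comparison of such notions of convergence goes back to Csisz\'ar~\cite{Csiszar67}. We state the result with both distributions allowed to vary.

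\begin{theorem}[equivalence in convergence]\label{thm:conv}
Let $\alpha_1,\alpha_2\in(0,\infty]$, and let $(P_n)$ and $(Q_n)$ be sequences of distributions. Then $D_{f_{\alpha_1}}(P_n\|Q_n)\to0$ iff $D_{f_{\alpha_2}}(P_n\|Q_n)\to0$.
\end{theorem}
The reason is that the functions $\Delta_\alpha$ are continuous and homogeneous and have the same zeros. Appendix~\ref{app:conv} gives the proof. It compares integrands, as in the functional domination method of Sason and Verd\'u~\cite{SV16}, but permits a small additive error. It does not produce the explicit bounds of \cite{OV03}.

\section{Conclusion}
Bernoulli's inequality, applied once for each label, determines the optimal play of both sides in $\alpha$-GAN. The convexity of $f_\alpha$, the positivity of the Arimoto divergence, and the equivalence of its orders all follow from the resulting bound, so none of them has to be imported.

\appendices
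\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $a,b\geq0$ with $a+b>0$, and put $\tau=a^\alpha/(a^\alpha+b^\alpha)$. We claim that, for $t\in[0,1]$,
\begin{equation}\label{eq:key}
a\phi(t)+b\phi(1-t)\leq M_\alpha(a,b),
\end{equation}
with equality iff $t=\tau$, except that every $t$ gives equality when $\alpha=\infty$ and $a=b$.

Suppose that $\alpha<\infty$ and $a,b>0$. With $N=(a^\alpha+b^\alpha)^{1/\alpha}$, we have $a=N\tau^{1/\alpha}$ and $b=N(1-\tau)^{1/\alpha}$. Therefore
\begin{align*}
&a\phi(t)+b\phi(1-t)-M_\alpha(a,b)\\
&\qquad=N\Big[\tau\,\phi\Big(\frac t\tau\Big)+(1-\tau)\,\phi\Big(\frac{1-t}{1-\tau}\Big)\Big]\\
&\qquad\leq N\big[(t-\tau)+(\tau-t)\big]=0.
\end{align*}
The first two lines both expand to $\beta\big(at^{1/\beta}+b(1-t)^{1/\beta}-N\big)$, or to $a\log\frac t\tau+b\log\frac{1-t}{1-\tau}$ if $\alpha=1$. The inequality is \eqref{eq:bern}, and it is strict unless $t=\tau$.

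The remaining cases are immediate. If $ab=0$, then $M_\alpha(a,b)=0$, and the claim says that $\phi\leq0$ on $[0,1]$ with equality only at $1$. If $\alpha=\infty$, it says that the average $(1-t)a+tb$ is at least $\min\{a,b\}$, with equality iff $a=b$ or all the weight is on the smaller number.

\emph{Part 1: take $(a,b)=(u,1)$.} By the claim, $M_\alpha(u,1)$ is a maximum of affine functions of $u$. So $f_\alpha$ is convex, and $f_\alpha(1)=0$ by definition. Homogeneity gives $qf_\alpha(p/q)=M_\alpha(p,q)-c_\alpha q$, also at $q=0$ by continuity. Being continuous and homogeneous, $M_\alpha$ is bounded in absolute value by a multiple of $a+b$, so we may integrate:
\begin{equation}\label{eq:int}
D_{f_\alpha}(P\|Q)=\int M_\alpha(p,q)\,dx-c_\alpha=\int\Delta_\alpha(p,q)\,dx.
\end{equation}
Inserting \eqref{eq:M} gives \eqref{eq:arimoto}.

\emph{Part 2: take $t=1/2$.} Since $\tau=1/2$ iff $a=b$, the claim gives
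\begin{equation}\label{eq:pos}
\Delta_\alpha(a,b)\geq0,\quad\text{with equality iff }a=b.
\end{equation}
As $\Delta_\alpha$ is symmetric, \eqref{eq:int} shows that $D_{f_\alpha}$ is symmetric, non-negative, and zero iff $p=q$ a.e.

\emph{Part 3: take $(a,b,t)=(p_r(x),p_{G_\theta}(x),D_\omega(x))$.} Integrating \eqref{eq:key} and using \eqref{eq:int}, we get
\begin{equation*}
V_\alpha(\theta,\omega)\leq D_{f_\alpha}(P_r\|P_{G_\theta})+c_\alpha.
\end{equation*}
The right side is finite, so equality holds iff it holds a.e.\ in \eqref{eq:key}. This means that $D_\omega=D_{\omega^*}$ a.e., with no condition on $\{p_r=p_{G_\theta}\}$ when $\alpha=\infty$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Fix $\epsilon>0$. On the segment $\{a,b\geq0:a+b=1\}$, the set where $\Delta_{\alpha_2}\geq\epsilon$ is compact. By \eqref{eq:pos}, it omits the midpoint, so $\Delta_{\alpha_1}>0$ on it. The continuous ratio $\Delta_{\alpha_2}/\Delta_{\alpha_1}$ is thus bounded there by some $C_\epsilon\in[0,\infty)$. Consequently,
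\begin{equation*}
\Delta_{\alpha_2}(a,b)\leq\epsilon(a+b)+C_\epsilon\Delta_{\alpha_1}(a,b)
\end{equation*}
on the whole segment, and by homogeneity for all $a,b\geq0$. Integrating by means of \eqref{eq:int},
\begin{equation*}
D_{f_{\alpha_2}}(P_n\|Q_n)\leq2\epsilon+C_\epsilon D_{f_{\alpha_1}}(P_n\|Q_n).
\end{equation*}
Letting $n\to\infty$ and then $\epsilon\to0$ proves one implication. Exchanging $\alpha_1$ and $\alpha_2$ proves the other.\hfill$\square$

\end{document}
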